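# Simultaneous Quantile-Regression Inference With Estimated Densities and Nearly Root-$n$ Control of Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wald statistics for regression quantiles contain slowly converging estimates of conditional densities. We show that this slow error nearly disappears from the distribution of the entire Wald process. The setting is a linear quantile-regression model holding on an interval of levels, with a fixed number of bounded regressors, smooth coefficients, and conditional densities bounded above and below. The densities are estimated by the method of Escanciano and Goh, with a smooth kernel and exact integration, or by that of Hendricks and Koenker. For nonrandom bandwidths between $(\log n/n)^{1/3}$ and $(\log n/n)^{1/4}$, the square root of the Wald process can be coupled with its limit to within $O(n^{-1/2}\log n)$. This is the best general rate available even when the densities are known. Sup-Wald tests and uniform confidence bands with estimated critical values then have level error $O(n^{-1/2}\log^3n)$. Against Lipschitz local alternatives, the tests match the power of their infeasible counterparts to the same order. For the Hendricks–Koenker estimator, a one-sample example shows that neither bandwidth exponent can be relaxed.

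*Keywords:* Regression quantile process, Studentization, uniform confidence band, bandwidth, strong approximation.

## 1 Introduction

Let $Y_1,\dots,Y_n$ be independent responses observed at regressor values $x_1,\dots,x_n\in\mathbb R^d$, where $d$ is fixed. Suppose that
$$\Pr[Y_i\le x_i^\top\beta(u)]=u \tag{1}$$
for all $u$ in a neighborhood of an interval $\mathcal A\subset(0,1)$. Many questions about this model concern a range of levels at once, such as whether a treatment effect depends on covariates anywhere between two quantiles. The standard tool is the process of Wald statistics indexed by $u$. Its first-order theory, and that of related procedures, is developed by Gutenbrunner and Jurečková (1992), Koenker and Machado (1999), Koenker and Xiao (2002), Belloni et al. (2019) and, for time series, Chen et al. (2026).

Each Wald statistic requires estimates of the conditional response densities. Escanciano and Goh (2019) asked whether the resulting test can be as accurate as the infeasible test that uses the true densities. They called this property *adaptive control of size*, and took a nearly root-$n$ error as the benchmark. Their theory concerns one quantile, although their application reads conclusions about intervals of quantiles from 300 pointwise tests.

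Their argument bounds the effect of the fitted quantiles on the variance estimate by $O_p(n^{-1/2})$. Under our assumptions, Proposition 2 shows that this effect has exact order $(nh)^{-1/2}$ at bandwidth $h$. The bias is generally of order $h^2$, so an argument that adds the estimation error to the test statistic cannot improve on $n^{-2/5}$. Adaptivity has to come from cancellation.

In this paper we prove that the cancellation occurs for the whole Wald process. We assume bounded regressors, three bounded derivatives of $\beta$, and densities bounded above and below. Regressors may be discrete or continuous, and the model may be heteroskedastic. There are three main results.

1. For the estimator of Escanciano and Goh, in the form (2) below, and that of Hendricks and Koenker (1992), the square root of the feasible Wald process can be coupled with its limit with error $n^{-1/2}+h^2+n^{-1}h^{-3/2}$, up to logarithms. The term $(nh)^{-1/2}$ is absent.
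2. The same bound holds for the size and local power of the sup-Wald test. This includes subvector hypotheses, whose critical values also depend on the densities and must be estimated.
3. For the Hendricks–Koenker estimator, both terms involving $h$ occur in the size of a one-sample test. Among bandwidths $n^{-\nu}$ with $0<\nu<1/2$, that estimator therefore gives nearly root-$n$ size control in all our models if and only if $1/4\le\nu\le1/3$.

The mechanism is visible in a single sample. If $B$ is the limiting Brownian bridge, Studentization replaces $B$ by approximately $B-n^{-1/2}B\cdot DB$, where $D$ is a central difference quotient. The operator $D$ is skew-symmetric, so the change resembles a small rotation, and rotations preserve Gaussian laws. We construct an exact rotation even though its coefficient depends on $B$ itself. The construction draws on random rotations of Wiener space (Üstünel and Zakai, 1995) and on the frequency-by-frequency freezing of coefficients due to Bony (1981).

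At a single quantile, cancellation is already known. Hall and Sheather (1988) obtained two-sided coverage error $O(n^{-2/3})$ in one sample, and Portnoy (2012) obtained $O(n^{-2/3}\log n)$ in regression. Those expansions do not control a supremum, which is also sensitive to the roughness of the variance estimate. Portnoy also coupled a piecewise linear interpolant of the *unstudentized* process with a Gaussian process at rate $n^{-1/2}(\log n)^{5/2}$, under a Cramér-type design condition. We know of no earlier approximation of the Studentized process that is more accurate than the density estimate it contains.

Section 2 describes the variance estimators and Section 3 states the main results. Appendix A lists the assumptions, and Appendices B–E contain the proofs. The results are asymptotic. They do not cover data-driven bandwidths or the estimator of Powell (1991).

## 2 The Variance Estimators

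Let $\hat\beta(u)$ be any measurable choice of regression $u$-quantile (Koenker and Bassett, 1978), that is, a minimizer of
$$\sum_i(Y_i-x_i^\top b)\,(u-1\{Y_i\le x_i^\top b\}).$$
Under (1), the density of $Y_i$ at its $u$-quantile is $1/q_i(u)$, where $q_i(u)=x_i^\top\dot\beta(u)$. Put
$$H_n=\frac1n\sum_ix_ix_i^\top,\qquad G(u)=\frac1n\sum_i\frac{x_ix_i^\top}{q_i(u)},\qquad \hat G(u)=\frac1n\sum_i\hat f_i(u)x_ix_i^\top .$$
We consider two choices of $\hat f_i$:
$$\hat f_i(u)=\frac1h\int_{\mathcal A}K\left(\frac{x_i^\top\{\hat\beta(v)-\hat\beta(u)\}}h\right)dv, \tag{2}$$
$$\hat f_i(u)=\frac{2h}{x_i^\top\{\hat\beta(u+h)-\hat\beta(u-h)\}}. \tag{3}$$
The first is the estimator of Escanciano and Goh, with their average over random levels replaced by the integral it approximates. The second is that of Hendricks and Koenker. Inference concerns a closed interval $\mathcal U$ in the interior of $\mathcal A$.

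Write $\ell=\log n$ and $\epsilon=n^{-1/2}$. An event holds *with high probability* (w.h.p.) if its probability is at least $1-C/n$. Couplings are constructed on an extension of the probability space.

We need a version of Portnoy's approximation that covers the process itself and has no Cramér condition. It serves as an input to the main argument and is proved in Appendix E.

**Proposition 1.** *Under Assumption 1 of Appendix A, there is a standard $d$-dimensional Brownian bridge $B$ such that w.h.p.*
$$\sup_{u\in\mathcal A}\left|\sqrt n\{\hat\beta(u)-\beta(u)\}-G(u)^{-1}H_n^{1/2}B(u)\right|\le C\epsilon\ell. \tag{4}$$

Define $D_tf(u)=\{f(u+th)-f(u-th)\}/(2h)$ and
$$\Lambda(u,t)[z]=\frac1n\sum_i\gamma_i(u,t)\{x_i^\top G(u)^{-1}H_n^{1/2}z\}x_ix_i^\top,\qquad \Lambda_uB=\int\Lambda(u,t)[D_tB(u)]\,\mu(dt).$$
For (2), take $\gamma_i=2K'(tq_i(u))$ and let $\mu$ be Lebesgue measure on $[0,L]$, where $L$ is the constant in Assumption 1. For (3), take $\gamma_i=-q_i(u)^{-2}$ and let $\mu$ be the unit mass at $1$.

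**Proposition 2.** *Under Assumptions 1 and 2, w.h.p. and uniformly on $\mathcal U$,*
$$\hat G(u)=G(u)+\epsilon\Lambda_uB+O(e_n),\qquad e_n=h^2+\frac{\ell}{nh}+\sqrt{\frac\ell n}. \tag{5}$$
*The matrix $\epsilon\Lambda_uB$ is centered Gaussian, and its root mean square is of exact order $(nh)^{-1/2}$.*

## 3 Wald Processes With Adaptive Control of Size

Let $R$ be a fixed $J\times d$ matrix of rank $J$, and consider
$$H_0:\ R\beta(u)=r(u)\quad\text{for all }u\in\mathcal U.$$
Put $\sigma(u)=\sqrt{u(1-u)}$. For a positive definite matrix $G$, put
$$\Omega(G)=RG^{-1}H_nG^{-1}R^\top,\qquad \Theta(G)=\Omega(G)^{-1/2}RG^{-1}H_n^{1/2}.$$
The rows of $\Theta(G)$ are orthonormal. We write $\Omega(u)$ and $\Theta(u)$ for the values at the true $G(u)$. The square root of the Wald statistic is
$$\hat w(u)=\frac{\sqrt n}{\sigma(u)}\left|\Omega(\hat G(u))^{-1/2}\{R\hat\beta(u)-r(u)\}\right|. \tag{6}$$
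The infeasible process $w_0$ uses $G$ in place of $\hat G$. With $g(u)=\sqrt n\{R\beta(u)-r(u)\}$, which vanishes under $H_0$, the limiting process is
$$w(u;B)=\left|\Theta(u)B(u)+\Omega(u)^{-1/2}g(u)\right|/\sigma(u).$$

By Proposition 1, $w_0$ is within $C\epsilon\ell$ of $w(\cdot\,;B)$. This order cannot be improved in general. In one sample, with probability tending to one, every subinterval of $\mathcal U$ of length $n^{-1/4}$ contains a uniform spacing larger than $\ell/(2n)$. Thus $w_0$ has jumps of order $\epsilon\ell$, while its limit is continuous.

Our main result is that the feasible process attains the same rate. Define
$$\rho_n=\frac{\ell}{\sqrt n}+\ell^{1/2}h^2+\frac{\ell^{3/2}}{nh^{3/2}}.$$

**Theorem 1.** *Under Assumptions 1–3, with either estimator (2) or (3), there is a standard Brownian bridge $B^*$ such that w.h.p.*
$$\sup_{u\in\mathcal U}|\hat w(u)-w(u;B^*)|\le C\rho_n .$$
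*The bound is $O(n^{-1/2}\log n)$ whenever*
$$(\ell/n)^{1/3}\le h\le(\ell/n)^{1/4}. \tag{7}$$

The bridge $B^*$ differs from $B$. The theorem compares the laws of the feasible and infeasible processes, which can be much closer than their values in a given sample.

To define the tests, let $B^\dagger$ be a bridge independent of the data. Let $\hat\zeta$ be the conditional $(1-\tau)$-quantile of $\sup_{\mathcal U}|\Theta(\hat G(u))B^\dagger(u)|/\sigma(u)$, and let $\zeta_0$ be the same quantile computed with $G$. The feasible test rejects when $\sup_{\mathcal U}\hat w>\hat\zeta$. The infeasible test rejects when $\sup_{\mathcal U}w_0>\zeta_0$.

**Theorem 2.** *Under Assumptions 1–3, with either estimator and fixed $\tau\in(0,1)$, the rejection probabilities of both tests equal*
$$\Pr\Big[\sup_{\mathcal U}w(u;B)>\zeta_0\Big]+O(\rho_n+n^{-1/2}\ell^3).$$
*The leading term is $\tau$ under $H_0$. If $J=d$, or if $\mathcal U$ is a single point, the remainder is $O(\rho_n)$.*

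Taking $r=R\beta$ gives the following consequence.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold, that $J=1$ and that $n^{-1/3}\le h\le n^{-1/4}$. Then the band*
$$R\hat\beta(u)\pm n^{-1/2}\hat\zeta\,\sigma(u)\,\Omega(\hat G(u))^{1/2},\qquad u\in\mathcal U,$$
*covers the function $R\beta$ with probability $1-\tau+O(n^{-1/2}\log^3n)$.*

The restrictions on the bandwidth reflect the behavior of the test itself.

**Theorem 3.** *Let $d=1$, $x_i=1$, $R=1$ and $\beta(u)=e^u$. Let $\mathcal U$ have positive length, and use estimator (3) with $h=n^{-\nu}$. For some $c>0$ and all large $n$, the null rejection probability of the feasible test is*

1. *at most $\tau-ch^2$ if $0<\nu<1/4$;*
2. *at least $\tau+cn^{-1}h^{-3/2}$ if $1/3<\nu<1/2$.*

In both cases the distortion exceeds $n^{-1/2}$ by a power of $n$. The cost of a small bandwidth is larger by the factor $h^{-1/2}$ than the term $(nh)^{-1}$ in the pointwise expansion of Hall and Sheather. Their bandwidth order $n^{-1/3}$ lies at the lower edge of the range that works for simultaneous inference.

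## Appendix A: Assumptions and Preliminaries

Fix $L\ge1$, $\eta>0$ and $\mathcal A=[a_1,a_2]$, with $\mathcal A^+=[a_1-\eta,a_2+\eta]\subset(0,1)$. Fix a closed interval $\mathcal U\subset[a_1+\eta,a_2-\eta]$.

**Assumption 1.** The design is nonrandom, $|x_i|\le L$ and $H_n\ge L^{-1}I$. The responses are independent and satisfy (1) on $\mathcal A^+$. On that interval $\beta$ is $C^3$, its first three derivatives are bounded by $L$, and $q_i\ge1/L$ for all $i$.

**Assumption 2.** The bandwidth is nonrandom, does not depend on $u$, and satisfies $n^{-1/2+\eta}\le h\le n^{-\eta}$. The kernel $K$ is even, vanishes outside $[-1,1]$, integrates to one and has a Lipschitz derivative on $\mathbb R$.

**Assumption 3.** On $\mathcal U$, the function $g$ is bounded by $L$ and is $L$-Lipschitz.

Constants $C,c>0$ depend only on $d,L,\eta,\mathcal A,\mathcal U,K,R$ and $\tau$, and $n$ is taken large. Matrix norms are operator norms. Because the bounds are uniform in the design, the results extend by conditioning to bounded iid regressors with nonsingular second moment matrix. In the proofs we change coordinates so that $H_n=I$.

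Sequences are interpolated linearly, and paths are continued as constants outside their domains. Define
$$\operatorname{osc}(Z;v,s)=\sup_{|v'-v|\le s}|Z(v')-Z(v)|,\qquad \mathcal E(Z)=\sup_{0\le v\le2n}\ \sum_{j:\,1\le2^j\le4n}2^{-j}\operatorname{osc}^2(Z;v,2^j).$$
Call an adapted sequence $M_k=\xi_1+\dots+\xi_k$, $k\le N\le n$, a *$\kappa$-martingale* if the following holds. Given $\mathcal F_{k-1}$, the vector $\xi_k$ is distributed as a finite sum of independent centered vectors of length at most $\kappa$, and its covariance $V_k$ satisfies $|V_k-I|\le1/4$.

**Lemma 1.** *Let $Z$ be a standard Brownian motion, or a $\kappa$-martingale with $\kappa^2\ell$ sufficiently small. Then $\mathcal E(Z)\le C\ell$ w.h.p. The constants depend only on $d$.*

*Proof.* After doubling the scales, it suffices to consider integer $v$. Cut the line at $v$ and at the points $v\pm2^j$. For each of the $O(\ell)$ resulting bounded intervals, let $o_i$ be the oscillation of $Z$ there divided by the square root of its length. Young's convolution inequality bounds the sum at $v$ by $C\sum o_i^2$.

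Given the past at the left endpoint of its interval, $o_i$ has tail at most $Ce^{-cx^2}$ for $x\le1/\kappa$, by the exponential maximal inequality. For Brownian motion take $1/\kappa=\infty$. Successive conditioning gives
$$E\exp\Big\{c\sum_i\min(o_i^2,\kappa^{-2})\Big\}\le e^{C\ell}.$$
Hence the truncated sum is at most $C\ell$ outside an event of probability $n^{-2}$. If $\kappa^{-2}>C\ell$, no term is then truncated. A union bound over $v$ finishes the proof. ∎

Bridges are regarded as functions on the circle $\mathbb R/\mathbb Z$, where $|u-v|$ denotes distance. W.h.p., for all $u$ and $v$,
$$|B(u)-B(v)|\le C\sqrt{\ell(|u-v|+n^{-2})},\qquad \sum_{1\le2^j\le n}2^j\operatorname{osc}^2(B;u,2^{-j})\le C\ell. \tag{A.1}$$
The first bound is the usual modulus of continuity. The second follows from Lemma 1 on writing $B(u)=\epsilon\{W(nu)-uW(n)\}$.

## Appendix B: Proofs of Proposition 2 and Theorem 1

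### B.1 Proof of Proposition 2

By (4) and (A.1), uniformly for $|t|\le2L$,
$$\frac{x_i^\top\{\hat\beta(u+th)-\hat\beta(u)\}}h=tq_i+\tfrac12t^2h\dot q_i+\epsilon x_i^\top G^{-1}\frac{B(u+th)-B(u)}h+O(e_n),$$
where $q_i$, $\dot q_i$ and $G$ are evaluated at $u$. The squares of the second and third terms are $O(e_n)$. For (3), take half the difference of the values at $t=\pm1$ and expand the reciprocal.

For (2), only $|v-u|\le2Lh$ contributes, since $q_i\ge1/L$ and $\sup_{\mathcal A}|\hat\beta-\beta|=o(h)$. Put $v=u+th$ and expand $K$ about $tq_i$. The leading term integrates to $1/q_i$. Because $K'$ is odd, the term in $t^2h$ integrates to zero and the Gaussian term becomes $2\epsilon\int_0^LK'(tq_i)x_i^\top G^{-1}D_tB(u)\,dt$. This proves (5).

The upper bound on the root mean square is immediate. For the lower bound, write $\dot\beta^\top(\Lambda_uB)\dot\beta=\int k^\top dB$, where $k$ is nonrandom and supported on $[u-Lh,u+Lh]$. For both estimators $\int t\gamma_i\,d\mu=-q_i^{-2}$. Together with $G\dot\beta=n^{-1}\sum x_i$, this gives $\int k=-\dot\beta(u)$. By the Cauchy–Schwarz inequality, the variance $\int|k|^2-|\int k|^2$ is at least $c/h$. ∎

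### B.2 A rotation of the Brownian bridge

Let $S(u,z,t)$ be symmetric matrices, defined for $u$ on the circle, such that
$$S(0,z,t)=0,\qquad |S(v,z',t)-S(u,z,t)|\le C\{|z'-z|+(1+|z|)|v-u|\}. \tag{B.1}$$
For each fixed $u$, define the operator with constant coefficients
$$\mathcal S_u=\int S(u,B(u),t)D_t\,\mu(dt).$$

**Lemma 2.** *Let $B$ be a standard Brownian bridge of any fixed dimension, and let $h$ satisfy Assumption 2. There is a standard Brownian bridge $B^*$ such that w.h.p.*
$$\sup_u\left|B^*(u)-(e^{\epsilon\mathcal S_u}B)(u)\right|\le C\epsilon\ell .$$

*Proof. Step 1: construction.* The distributional derivative $\xi=\dot B$ has independent standard normal coefficients in the nonconstant real trigonometric basis. Let *band $j$* be the space of trigonometric polynomials with frequencies $2^{j-1}<|k|<2^{j+1}$.

Choose a smooth even $\phi$, vanishing outside $1/2<|k|<2$, with $\sum_{j\ge0}\phi^2(2^{-j}k)=1$ for $|k|\ge1$. Choose a smooth even $\phi_0$, vanishing outside $|k|<1/2$, with $\phi_0(0)=1$. Let $P_j$ and $Q_j$ be the Fourier multipliers with symbols $\phi(2^{-j}k)$ and $\phi_0(2^{-j}k)$. Let $S_{jt}$ denote multiplication by the function $v\mapsto S(v,Q_jB(v)-Q_jB(0),t)$, and put
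$$A_j=\frac12\int P_j(S_{jt}D_t+D_tS_{jt})P_j\,\mu(dt),\qquad U_j=e^{\epsilon A_j}.$$

On $L^2$, the operators $P_j$ and $S_{jt}$ are symmetric and $D_t$ is skew-symmetric. Thus $U_j$ is orthogonal on band $j$ and is the identity on its complement. It depends only on the coefficients of $\xi$ with $0<|k|<2^{j-1}$. Conditioning on all coefficients outside band $j$ shows that $\xi\mapsto U_j\xi$ preserves the law of $\xi$.

Take $n^2\le2^{j_*}<2n^2$ and $U=U_0U_1\cdots U_{j_*}$. The factors applied before $U_j$ do not alter the coefficients on which $U_j$ depends. Therefore $B^*(u)=\int_0^uU\xi$ is a standard Brownian bridge.

*Step 2: local bounds.* Work on the event (A.1) and fix $u$. Put $\lambda_j=\min(2^j,1/h)$ and
$$\|f\|_{j,p}=\sup_v\frac{|f(v)|}{(1+\lambda_j|v-u|)^p},\qquad p=1,2.$$
The kernel of a smooth compactly supported multiplier at frequency $2^j$ decays faster than any power of $1+2^j|v|$. Hence $P_j$ and $Q_j$ are bounded in these norms. On band $j$, the operator $D_t$ has norm at most $C\lambda_j$, and the operator $\mathcal I$ taking the mean-zero primitive has norm at most $C2^{-j}$. Norms with consecutive indices $j$ agree within a factor of $4$.

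For $2^j\le1/h$, put
$$\omega_j=2^{-j/2}\sqrt\ell+\sum_{a\in\{0,u\}}2^{j/2}\sup_v\frac{|B(v)-B(a)|}{1+2^j|v-a|}.$$
For $2^j>1/h$, put $\omega_j=\sqrt\ell$. The summand indexed by $a$ is at most
$$C\sum_{i\le j}2^{-(j-i)/2}\,2^{i/2}\operatorname{osc}(B;a,2^{-i}).$$
Young's inequality and (A.1) therefore give
$$\sum_{j\le j_*}(\lambda_j/2^j)^{1/2}\omega_j^2\le C\ell. \tag{B.2}$$
Apply the kernels of $Q_j$ and of the derivative of $P_j$ to $B-B(u)$. For $2^j>1/h$, use the first bound in (A.1) at the point of evaluation instead. With (B.1), this yields
$$\|P_j\xi\|_{j,1}\le C2^{j/2}\omega_j,\qquad \|S_{jt}-S(u,B(u),t)\|_{j,1}\le C\lambda_j^{-1/2}\omega_j. \tag{B.3}$$

*Step 3: freezing the coefficients.* Put $\bar A_j=P_j^2\mathcal S_u$, $\bar U_j=e^{\epsilon\bar A_j}$ and $\bar U=\bar U_0\cdots\bar U_{j_*}$. These operators commute with each other and with every $P_j$. In the norms with index $j$, both $\epsilon A_j$ and $\epsilon\bar A_j$ have norm at most $\vartheta=C\epsilon\sqrt\ell/h$, which tends to zero. Telescoping gives
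$$(U-\bar U)\xi=\sum_jU_0\cdots U_{j-1}f_j,$$
where
$$f_j=\epsilon\int_0^1e^{(1-s)\epsilon A_j}(A_j-\bar A_j)e^{s\epsilon\bar A_j}\bar U_{j+1}\cdots\bar U_{j_*}\xi\,ds .$$
The difference $A_j-\bar A_j$ has the same form as $A_j$, with $S_{jt}-S(u,B(u),t)$ in place of $S_{jt}$. Move its rightmost factor $P_j$ onto $\xi$, and note that $P_j\bar U_i=P_j$ for $i\ge j+2$. Then (B.3) gives
$$\|f_j\|_{j,2}\le C\epsilon\lambda_j^{1/2}2^{j/2}\omega_j^2 .$$

The function $f_j$ lies in band $j$, and only adjacent bands overlap. Consequently
$$U_0\cdots U_{j-1}f_j=f_j+\sum_{i<j}(U_i-I)(U_{i+1}-I)\cdots(U_{j-1}-I)f_j .$$
The term indexed by $i$ lies in band $i$, and its primitive at $u$ is at most $C2^{-i}(C\vartheta)^{j-i}\|f_j\|_{j,2}$. Summing over $i$, then over $j$, and using (B.2), we obtain
$$|\mathcal I(U-\bar U)\xi(u)|\le C\epsilon\ell .$$

Apply this bound at the given $u$ and also at $u=0$, where $\mathcal S_0=0$. Since
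$$B^*(u)-B(u)=\mathcal I(U-I)\xi(u)-\mathcal I(U-I)\xi(0),$$
we get $B^*(u)=(\bar UB)(u)+O(\epsilon\ell)$.

Finally, $\bar U=\exp(\epsilon\mathcal S_u\Pi)$ with $\Pi=I-\sum_{j>j_*}P_j^2$. The operator $\Pi$ is bounded in the supremum norm, and $\|B-\Pi B\|_\infty\le C\sqrt\ell/n$. We may therefore replace $\bar U$ by $e^{\epsilon\mathcal S_u}$. ∎

On the event (A.1) we also have
$$\|(\epsilon\mathcal S_u)^kB\|_\infty\le(C\epsilon\sqrt\ell/h)^k\sqrt{h\ell},\qquad k\ge1. \tag{B.4}$$
In particular, uniformly in $u$,
$$B^*(u)=B(u)+\epsilon\mathcal S_uB(u)+O(\rho_n). \tag{B.5}$$

### B.3 Proof of Theorem 1

Put $y(u,z)=\Theta(u)z+\Omega(u)^{-1/2}g(u)$. Proposition 2 and a Taylor expansion give
$$\Omega(\hat G(u))^{-1/2}\Omega(u)^{1/2}=I+\epsilon\int E(u,t)[D_tB(u)]\,\mu(dt)+O(e_n),$$
where the linear maps $E(u,t)$ are nonrandom, bounded and Lipschitz in $u$. Since $\sqrt\ell\,e_n\le C\rho_n$, it follows from (4) that, with $y=y(u,B(u))$,
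$$\sigma(u)\hat w(u)=\Big|y+\epsilon\int E(u,t)[D_tB(u)]\,y\,\mu(dt)\Big|+O(\rho_n). \tag{B.6}$$

To first order only the component of the perturbation along $y$ matters. This leaves enough freedom to represent it by a symmetric matrix. For $y=y(u,z)\ne0$, define the unit vector $e=\Theta^\top y/|y|$, and define $a\in\mathbb R^d$ by $a^\top x=y^\top E(u,t)[x]y/|y|$. Set
$$S(u,z,t)=ae^\top+ea^\top-(a^\top e)ee^\top,$$
and set $S=0$ when $y=0$. Then $S$ is symmetric and $Se=a$.

As a function of $y$, the matrix $S$ is positively homogeneous of degree one and smooth away from the origin. It is therefore Lipschitz, with $|S|\le C|y|$. Extend it from $\mathcal U$ to the circle by linear interpolation to zero at $u=0$ and $u=1$. Then (B.1) holds.

If $|x|\le\delta|y|$ with $\delta\le1/2$, then $|y+x|=|y|+y^\top x/|y|+O(\delta^2|y|)$. Apply this with $\delta=C\epsilon\sqrt{\ell/h}$, both to (B.6) and to $|y+\epsilon\Theta\mathcal S_uB(u)|$. The linear terms coincide because $Se=a$, and both perturbations vanish when $y=0$. Hence
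$$\sigma(u)\hat w(u)=\left|y\big(u,B(u)+\epsilon\mathcal S_uB(u)\big)\right|+O(\rho_n).$$
The theorem follows from (B.5). Under (7), each term of $\rho_n$ is at most $\ell/\sqrt n$. ∎

## Appendix C: Proof of Theorem 2

**Lemma 3.** *Let $\tilde\Theta(u)$ be nonrandom with orthonormal rows, and let $I\subset\mathcal U$ be nonempty. Let $k$ be absolutely continuous, with $k(0)=k(1)=0$ and $\|\dot k\|_2\le C$. The distribution function $\Psi$ of $\sup_I|\tilde\Theta(B+k)|/\sigma$ is Lipschitz on $[c_1,\infty)$ for each $c_1>0$. For each $p\in(0,1/2)$, its slope is bounded away from zero where $p\le\Psi\le1-p$. The bounds are uniform in $\tilde\Theta$, $I$ and $k$.*

*Proof.* Gaussian measures are log-concave (Borell, 1974), so $\log\Psi$ is concave. Also $\Psi(\zeta)\ge\Pr[\sup_{\mathcal U}|B+k|/\sigma\le\zeta]$. This probability is bounded away from zero for each $\zeta>0$, by the Cameron–Martin formula, and it tends to one uniformly as $\zeta\to\infty$.

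For the upper bound, compare $(\log\Psi)'$ with the chord starting at $c_1/2$. For the lower bound, compare it with the chord ending at a fixed point where $\Psi\ge1-p/2$. ∎

We also use a consequence of the boundary-crossing formula for scalar Brownian motion. For $a,x\ge0$,
$$\Pr[W(s)\le x+as\text{ for all }s\le t]=\Phi\Big(\frac{at+x}{\sqrt t}\Big)-e^{-2ax}\Phi\Big(\frac{at-x}{\sqrt t}\Big)\le x(t^{-1/2}+2a). \tag{C.1}$$
Let $\mathcal G$ be the event that $B^\dagger$ satisfies (A.1).

**Lemma 4.** *Let $\mathcal U$ have positive length. Let $\tilde\Theta$ be nonrandom with orthonormal rows and $|\tilde\Theta-\Theta|\le\sqrt h$, and put $\tilde w=|\tilde\Theta B^\dagger|/\sigma$. Let $I\subset\mathcal U$ be an interval of length at most $2h$, at distance $L_I$ from the nearer endpoint of $\mathcal U$. For $0<x\le\sqrt{h\ell}$,*
$$\Pr\Big[\mathcal G,\ \zeta_0\le\sup_I\tilde w\le\sup_{\mathcal U}\tilde w\le\zeta_0+x\Big]\le Cx\pi_I,\qquad \pi_I=h\ell^{3/2}\{(L_I+h)^{-1/2}+\ell^{1/2}\}.$$

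*Proof.* Since $\zeta_0$ is bounded away from zero, Lemma 3 bounds the probability of $\sup_I\tilde w\in[\zeta_0,\zeta_0+x]$ by $Cx$. Condition on $B^\dagger$ restricted to $I$. The paths to the left and right of $I$ are then independent.

On the event in question, $|\Theta B^\dagger|/\sigma$ is at most $\zeta_0+C\sqrt{h\ell}$ throughout $\mathcal U$, and at least $\zeta_0-C\sqrt{h\ell}$ at the endpoints of $I$. Let $e$ be the direction of $\Theta B^\dagger$ at the right endpoint. To the right of $I$, the process $e^\top\Theta B^\dagger/\sigma$ has a martingale part with variance rate $\sigma^{-2}$. Its drift is bounded by $C\sqrt\ell$ on $\mathcal G$.

If a length $t$ of $\mathcal U$ remains, (C.1) bounds the conditional probability of the required behavior by
$$\min\big[1,\ C\sqrt{h\ell}\,(t^{-1/2}+\sqrt\ell)\big]\le C\sqrt{h\ell}\,\{(t+h)^{-1/2}+\sqrt\ell\}.$$
The same bound holds on the left, by time reversal. One of the two remaining lengths is bounded away from zero. Multiplying the bounds proves the lemma. ∎

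*Proof of Theorem 2.* Apply Lemma 3 with $k=\Theta^\top\Omega^{-1/2}g$, extended linearly to vanish at $0$ and $1$. It shows that $\sup w(\cdot\,;B)$ has a Lipschitz distribution function near $\zeta_0$. The assertion for the infeasible test follows from Proposition 1.

If $J=d$ or $\mathcal U$ is a point, then $\hat\zeta=\zeta_0$, and Theorem 1 finishes the proof. Otherwise it suffices to show that w.h.p.
$$|\hat\zeta-\zeta_0|\le C(\rho_n+\epsilon\ell^3). \tag{C.2}$$

Let $\mathcal C$ be the convex set of paths satisfying the first bound in (A.1). For $B\in\mathcal C$, put
$$\Theta_B(u)=\Theta(G(u)+\epsilon\Lambda_uB),\qquad T(B,B^\dagger)=\sup_{\mathcal U}|\Theta_BB^\dagger|/\sigma .$$
Then $|\Theta_B-\Theta|\le C\epsilon\sqrt{\ell/h}\le\sqrt h$. Let $\varphi$ equal one below $\zeta_0$, equal zero above $\zeta_0+\epsilon$, and be linear in between. Define
$$F(B)=E^\dagger[\varphi(T(B,B^\dagger))1_{\mathcal G}],$$
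where $E^\dagger$ integrates over $B^\dagger$. We find the mean of $F$ and then show that $F$ concentrates.

*The mean.* Since $\Theta\Theta^\top=I$, a Taylor expansion gives, w.h.p.,
$$\Theta_BB^\dagger=\Theta\Big\{B^\dagger+\epsilon\int N(u,B^\dagger(u),t)D_tB\,\mu(dt)\Big\}+O(\rho_n).$$
Here $N(u,z,t)$ is a $d\times d$ matrix, linear in $z$, with bounded coefficients that are Lipschitz in $u$. Apply (B.5) to the $2d$-dimensional bridge $(B^\dagger,B)$ with
$$S=\begin{pmatrix}0&N\\N^\top&0\end{pmatrix},$$
extended to the circle as before. It follows that $T(B,B^\dagger)$ is w.h.p. within $C\rho_n$ of a variable with the limiting null law. By Lemma 3,
$$E[F(B)1_{\mathcal C}]=1-\tau+O(\rho_n).$$

*Concentration.* Let $B$ and $B+k$ lie in $\mathcal C$, with $\dot k\in L^2$. Partition $\mathcal U$ into intervals $I$ with lengths between $h$ and $2h$, and let $I^+$ be the $Lh$-neighborhood of $I$.

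The function $s\mapsto T(B+sk,B^\dagger)$ is Lipschitz on $[0,1]$. Suppose it is differentiable at $s$ and the supremum is attained at $u\in I$. On $\mathcal G$, the absolute value of the derivative is then at most
$$C\epsilon\sqrt\ell\,\sup_{0\le t\le L}|D_tk(u)|\le C\epsilon\sqrt{\ell/h}\,\|\dot k\|_{L^2(I^+)}.$$
Apply Lemma 4 with $x=\epsilon$, and note that $\sum_I\pi_I^2\le Ch\ell^4$. This gives
$$|F(B+k)-F(B)|\le C\epsilon\sqrt{\ell/h}\sum_I\pi_I\|\dot k\|_{L^2(I^+)}\le C\epsilon\ell^{5/2}\|\dot k\|_2 .$$

Let $m_F$ be a median of $F$ conditional on $\mathcal C$. Each of the sets $\mathcal C\cap\{F\le m_F\}$ and $\mathcal C\cap\{F\ge m_F\}$ has probability at least $1/3$. By Gaussian isoperimetry (Borell, 1975), $B$ is w.h.p. within Cameron–Martin distance $C\sqrt\ell$ of both. Thus $|F(B)-m_F|\le C\epsilon\ell^3$ w.h.p. Comparing with the mean gives, w.h.p.,
$$F(B)=1-\tau+O(\rho_n+\epsilon\ell^3).$$

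By (5), replacing $\Theta_B$ by $\Theta(\hat G)$ changes $T$ by $O(\rho_n)$ on $\mathcal G$. The Lipschitz bound in Lemma 3 now shows that the conditional distribution function defining $\hat\zeta$ equals $1-\tau+O(\rho_n+\epsilon\ell^3)$ at $\zeta_0$. The lower bound on its slope gives (C.2). ∎

## Appendix D: Proof of Theorem 3

Here $\hat\zeta=\zeta_0$, and Assumption 2 holds for small enough $\eta$. Write $D=D_1$. Since $De^u=e^u\sinh(h)/h$, Proposition 1 gives
$$\hat G/G=1-h^2/6-\epsilon DB+O\{h^4+\ell/(nh)+\epsilon\sqrt\ell\}.$$

Apply Lemma 2 with $S(u,z,1)=-z$ on $\mathcal U$, and retain the quadratic term of the exponential. By (B.4), the higher terms are $O(\epsilon^3\ell^2h^{-5/2})$. Also $\|B^*-B\|_\infty\le C\epsilon\ell h^{-1/2}$, so replacing $B$ by $B^*$ in the quadratic term costs the same order. Hence, w.h.p. and uniformly on $\mathcal U$,
$$\hat w=\frac{1-h^2/6}{\sigma}\left|B^*-\tfrac12\epsilon^2(B^*)^2D^2B^*\right|+O\Big(\sqrt\ell\,h^4+\frac{\ell^{3/2}}{nh}+\epsilon\ell+\frac{\epsilon^3\ell^2}{h^{5/2}}\Big). \tag{D.1}$$
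Put $X=B^*/\sigma$, $w=|X|$, $T=\sup_{\mathcal U}w$ and $\hat T=\sup_{\mathcal U}\hat w$.

If $\nu<1/4$, then (D.1) gives $\hat T=(1-h^2/6)T+o(h^2)$. The first assertion follows from the lower bound on the slope in Lemma 3.

Now let $1/3<\nu<1/2$ and $\delta=n^{-1}h^{-3/2}$. The remainder in (D.1), the quantity $h^2\sqrt\ell$ and the exceptional probability are all $o(\delta)$. Moreover $D^2B^*=\sigma D^2X+O(\sqrt\ell/h)$. Wherever $w(u)\ge\zeta_0/2$, the sign of $X$ is w.h.p. constant on $[u-2h,u+2h]$, and so
$$\hat w(u)=w(u)+\frac{\sigma^2(u)w^2(u)}{8nh^2}\{2w(u)-w(u+2h)-w(u-2h)\}+o(\delta). \tag{D.2}$$

*Rejections lost.* Suppose $T>\zeta_0\ge\hat T$. If $w$ attains its maximum at distance at least $2h$ from the endpoints of $\mathcal U$, the expression in braces is nonnegative there. Then $T\le\zeta_0+o(\delta)$, and by Lemma 3 this case has probability $o(\delta)$.

Otherwise the maximum lies in an end interval of length $2h$, and $T\le\zeta_0+C\ell^{3/2}\delta$. By Lemma 4 this case has probability $O(\delta\sqrt h\,\ell^3)=o(\delta)$.

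*Rejections gained.* Let $x=b\delta$, where $b>0$ will be chosen small. Let $\theta$ be the first point of $\mathcal U$ at which $w\ge\zeta_0-x$. With probability bounded away from zero, $\theta$ lies in the middle third of $\mathcal U$. Condition on the path up to such a $\theta$. By symmetry, assume $X(\theta)=\zeta_0-x$.

Say that $X$ *survives* if it stays in $(-\zeta_0,\zeta_0)$ for the rest of $\mathcal U$. The process $X$ is a smooth time change of an Ornstein–Uhlenbeck process. The scale function of the latter shows that it reaches $0$ before $\zeta_0$ with probability at least $cx$. Hence $X$ survives with probability at least $c_1x$.

The drift is bounded on $(-\zeta_0,\zeta_0)$. Apply (C.1) first on $[\theta,\theta+2h]$ and then on the remainder of $\mathcal U$. The probability of surviving with $X(\theta+2h)>\zeta_0-b'\sqrt h$ is at most
$$C\frac{x}{\sqrt h}\cdot b'\sqrt h=Cb'x .$$
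Fix $b'>0$, independently of $b$, so that this is at most $c_1x/2$.

With probability at least $cx$, therefore, we have $T\le\zeta_0$, $w(\theta-2h)\le w(\theta)$ and $w(\theta+2h)\le\zeta_0-b'\sqrt h$. Since $x=o(\sqrt h)$, (D.2) then gives
$$\hat w(\theta)\ge\zeta_0-b\delta+cb'\delta-o(\delta),$$
which exceeds $\zeta_0$ when $b$ is small. The probability gained is at least $c\delta$ and the probability lost is $o(\delta)$. ∎

## Appendix E: Proof of Proposition 1

We first approximate a martingale by Brownian motion, at the accuracy of Komlós, Major and Tusnády (1975). The increments are replaced one at a time, as in Lindeberg's method and its transport version in Zhai (2018). Each replacement uses time reversal of a diffusion (Haussmann and Pardoux, 1986). We then construct a martingale that follows $\hat\beta$.

### E.1 A martingale coupling

**Lemma 5.** *Let $M$ be a $\kappa$-martingale and put $\Delta_k=\sum_{j\le k}(V_j-I)$. Suppose that $\mathcal E(\Delta)\le C_0\kappa^2\ell$ w.h.p. If $\kappa^2\ell$ is sufficiently small in terms of $d$ and $C_0$, there is a standard Brownian motion $W$ with $\sup_{[0,N]}|M-W|\le C\sqrt\ell$ w.h.p.*

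*Proof. Step 1: intermediate paths.* Let $\psi$ be a smooth probability density with compact support in $(0,1)$. For $v\ge t$, put
$$\Delta^t(v)=\int\psi(y)\,\Delta(t-(v-t)y)\,dy .$$
Then $\Delta^0=0$ and $|\partial_v\Delta^t|\le1/4$. Changing variables and differentiating the kernel shows that each derivative in $(t,v)$ of order $k\in\{1,2,3\}$ is at most $C(v-t)^{-k}\operatorname{osc}(\Delta;t,v-t)$.

We construct paths $X^N,X^{N-1},\dots,X^0$ on $[0,\infty)$ with two properties. First, $X^t=M$ on $[0,t]$. Second, given $\mathcal F_t$, the process $X^t(v)-M_t$, $v\ge t$, is centered Gaussian with independent increments and variance $(v-t)I+\Delta^t(v)-\Delta_t$. The path $X^N$ is obtained by direct sampling, and $W=X^0$ is a standard Brownian motion.

Suppose $X^t$ has been constructed, and condition on $\mathcal F_{t-1}$. Its variance function is $\mathcal F_{t-1}$-measurable. Thus
$$Z(s)=X^t(t-1+s)-M_{t-1},\qquad s\ge2,$$
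is the sum of $\xi_t$ and an independent Gaussian process. Its variance, and the variance required for $X^{t-1}$, are respectively
$$\Gamma(s)=sI+\Delta^t(t-1+s)-\Delta_{t-1},\qquad \tilde\Gamma(s)=sI+\Delta^{t-1}(t-1+s)-\Delta_{t-1}.$$
The matrices $\Gamma/s$, $\Gamma'$, $\tilde\Gamma/s$ and $\tilde\Gamma'$ are within $1/4$ of $I$, and both second derivatives are $O(1/s)$. With $a(s)=\operatorname{osc}(\Delta;t-1,s)\le s/4$, we have
$$|\partial_s^k(\tilde\Gamma-\Gamma)|\le Ca(s)s^{-1-k},\qquad k=0,1,2. \tag{E.1}$$

*Step 2: the score.* Let $p_s$ be the density of $Z(s)$, and put $\mathsf e_s(x)=\nabla\log p_s(x)+\Gamma(s)^{-1}x$. We claim that
$$|\mathsf e_s(x)|\le C\kappa s^{-2}(1+|x|^2/s)\,e^{C\kappa|x|/s}. \tag{E.2}$$

Write $\xi=\xi_t$, $\Sigma=\Gamma(s)-V_t$ and $f(y)=\exp\{-|\Sigma^{-1/2}(x-y)|^2/2\}$. Differentiation gives
$$y_0:=-\nabla\log p_s(x)=\frac{E\nabla f(\xi)}{Ef(\xi)},\qquad x=\Sigma y_0+\frac{E\xi f(\xi)}{Ef(\xi)}.$$
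Remove one independent summand of $\xi$ at a time and apply Taylor's formula. This yields
$$|E\xi f(\xi)-V_tE\nabla f(\xi)|\le C\kappa\,E\sup_{|y-\xi|\le2\kappa}|\nabla^2f(y)|\le\frac{C\kappa}s E\big[(1+\varrho^2)e^{C\kappa\varrho/\sqrt s}f(\xi)\big],$$
where $\varrho=|\Sigma^{-1/2}(x-\xi)|$.

The factor $f(\xi)$ decreases in $\varrho$ and the other factor increases. The last expectation is therefore at most the product of their expectations. Since $\xi$ has bounded exponential moments,
$$|x-\Gamma y_0|\le C\kappa s^{-1}(1+|x|^2/s)e^{C\kappa|x|/s},$$
which proves (E.2).

*Step 3: one replacement.* For $2\le r<s$, Gaussian integration by parts gives
$$E[Z(r)\mid Z(s)]=Z(s)+\{\Gamma(s)-\Gamma(r)\}\nabla\log p_s(Z(s)).$$
Also $\nabla\log p_s(Z(s))$ is a backward martingale. Hence $dZ+\Gamma'\nabla\log p_s(Z)\,ds$ is the differential of a continuous backward martingale with nonrandom bracket $d\Gamma$. By Lévy's theorem its increments are independent and Gaussian. Integrating $\Gamma^{-1}$ against it shows that
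$$Q(r)=\Gamma(r)^{-1}Z(r)-\int_r^\infty\Gamma^{-1}\Gamma'\,\mathsf e_s(Z(s))\,ds$$
is centered Gaussian, with independent backward increments and variance $\Gamma(r)^{-1}$.

Put $P=\tilde\Gamma^{-1}(\tilde\Gamma')^{1/2}(\Gamma')^{-1/2}\Gamma$ and
$$\tilde Z(r)=-\tilde\Gamma(r)\int_r^\infty P\,dQ=\tilde\Gamma(r)\Big\{P(r)Q(r)+\int_r^\infty P'Q\,ds\Big\}.$$
This Gaussian process has covariance $\tilde\Gamma(r\wedge s)$. Fill in $[0,2]$ from its conditional law given $\tilde Z(2)$, and set $X^{t-1}(t-1+r)=M_{t-1}+\tilde Z(r)$. This completes the construction.

The matrix $P$ is a smooth function of $(\Gamma/s,\Gamma')$ and $(\tilde\Gamma/s,\tilde\Gamma')$, and equals $I$ when the two pairs agree. By (E.1), $|P-I|\le Ca/s^2$ and $|P'|\le Ca/s^3$.

By Lemma 1 and Gaussian tail bounds, w.h.p. every intermediate path has oscillation at most $C\sqrt{s(\ell+\log s)}$ at every center in $[0,N]$ and every radius $s\ge1$. The exponential in (E.2) is then bounded. Put $z(s)=\operatorname{osc}(X^t;t-1,s)$. Since $a$ and $z$ are nondecreasing, the preceding formulas give, for $r\ge2$,
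$$|\tilde Z(r)-Z(r)|\le Cr\int_r^\infty\Big\{\frac{az}{s^4}+\frac{|\mathsf e_s(Z)|}s\Big\}ds\le C\kappa r\int_r^\infty\frac{s+z^2+\kappa^{-2}a^2}{s^4}\,ds. \tag{E.3}$$

*Step 4: summation.* Let $\delta_k=\max_{t\le k}\|X^t-W\|_\infty$. The hypothesis gives $a(s)\le C\kappa\sqrt{s\ell}$. By (E.3), and by the oscillation bound when $r\le2$, one replacement moves the path by at most $C\sqrt\ell$.

Fix $v$ and sum the replacements over $t\le k$, with $r=v-t+1$. The terms with $0<r\le2$ contribute $C\sqrt\ell$. The parts $s>n$ of the integrals (E.3) contribute at most $CN\kappa\ell/n\le C\kappa\ell$.

The parts $s\le n$ occur only if $v\le2n$. For $r\le s$ we have
$$z(s)\le2\operatorname{osc}(W;v,2s)+2\delta_k,\qquad a(s)\le2\operatorname{osc}(\Delta;v,2s),$$
and the corresponding values of $r$ sum to at most $s^2$. These parts therefore contribute at most
$$C\kappa\{\ell+\mathcal E(W)+\kappa^{-2}\mathcal E(\Delta)+\delta_k^2\}.$$
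By Lemma 1, for a constant $C_1$ and all $k$,
$$\delta_k\le\delta_{k-1}+C_1\sqrt\ell,\qquad \delta_k\le C_1(\sqrt\ell+\kappa\delta_k^2).$$
Suppose $9C_1^2\kappa\sqrt\ell\le1$. If $\delta_{k-1}\le2C_1\sqrt\ell$, the first inequality gives $\delta_k\le3C_1\sqrt\ell$, and the second then gives $\delta_k\le2C_1\sqrt\ell$. Induction from $\delta_0=0$ proves the lemma. ∎

### E.2 A martingale that follows the regression quantiles

Write $Y_i=F_i^{-1}(U_i)$, where $F_i$ is the distribution function of $Y_i$ and the $U_i$ are independent uniforms. Let $m=\lceil C_*\ell\rceil$, with $C_*$ large. Until $C_*$ is fixed, the constants below do not depend on it.

Put $\lambda(u)=u/(1-u)$ and define $u_k$ by $\lambda(u_k)=km/n$. Let $N$ be the first index with $u_N>a_2$. Choose a smooth $\chi$ that vanishes below $a_1-\eta/2$ and equals one above $a_1-\eta/4$. Set
$$p_i(u,z)=F_i\big(x_i^\top\{\beta(u)+\chi(u)(1-u)G(u)^{-1}z\}\big),$$
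with $p_i(u,z)=u$ for $u\le a_1-\eta/2$. For $u\le u_N$ and $|z|\le c$, these functions have bounded derivatives up to order two, are bounded away from one, and satisfy $p_i(u,0)=u$.

Bernstein's inequality, with brackets on a grid of mesh $1/n$, gives
$$\sup_{|z|\le c}\Big|\sum_ic_i\big[1\{U_i\le p_i(u_k,z)\}-p_i(u_k,z)\big]\Big|\le C\sqrt{n\ell} \tag{E.4}$$
with probability $1-O(n^{-2})$, for each $k$ and any bounded nonrandom coefficients $c_i$. We use a bounded number of coefficient sequences for each $k$.

*Construction.* Starting from $M_0=z_0=0$ and $p_{i0}=0$, define
$$z_k=\frac{\sqrt m}nM_{k-1},\qquad p_{ik}=p_i(u_k,z_k),\qquad M_k=\frac1{\sqrt m}\sum_ix_i\Big(\frac{1\{U_i>p_{ik}\}}{1-p_{ik}}-1\Big).$$
Let $\mathcal F_k$ record the indicators revealed through step $k$. As long as the thresholds are nondecreasing, the $U_i$ exceeding $p_{i,k-1}$ are conditionally independent and uniform on $(p_{i,k-1},1)$. The increment $\xi_k$ is then a sum of conditionally independent centered vectors, with covariance
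$$V_k=\frac1m\sum_ix_ix_i^\top\frac{1\{U_i>p_{i,k-1}\}}{1-p_{i,k-1}}\{\lambda(p_{ik})-\lambda(p_{i,k-1})\}.$$

Stop the recursion at the first step at which $|z_k|>c$, some threshold decreases, or $|V_k-I|>1/4$. This is determined by $\mathcal F_{k-1}$. From that step on, let each increment be $m^{-1/2}$ times a sum of $m$ fresh vectors of independent signs.

The result is a $\kappa$-martingale with $\kappa=C/\sqrt m$. By Lemma 1, w.h.p. and for all $k$,
$$|\xi_k|\le C\sqrt\ell,\qquad |z_k|\le C\sqrt{\ell/n},\qquad |z_k-z_{k-1}|\le CC_*^{-1/2}m/n .$$
Let $c_{ik}$ be the gradient of $\lambda(p_i(u_k,z))$ at $z=0$. Taylor's formula gives
$$\lambda(p_{ik})-\lambda(p_{i,k-1})=\frac mn+c_{ik}^\top(z_k-z_{k-1})+O\Big(\frac mn\sqrt{\frac\ell n}\Big).$$
Substituting in $V_k$ and using (E.4), with $\xi_0=0$, we obtain
$$V_k-I=m^{-1/2}\mathcal L_k[\xi_{k-1}]+O(\sqrt{\ell/n}),\qquad \mathcal L_k[y]=\frac1n\sum_i(c_{ik}^\top y)x_ix_i^\top .$$
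For large $C_*$, these displays show by induction that w.h.p. the recursion is never stopped.

The maps $\mathcal L_k$ are bounded and have bounded total variation in $k$. Summation by parts gives, for $s\ge1$,
$$\operatorname{osc}(\Delta;v,s)\le Cm^{-1/2}\operatorname{osc}(M;v,4s)+C\min(s,N)\sqrt{\ell/n}.$$
Since $N\le Cn/m$, Lemma 1 yields $\mathcal E(\Delta)\le C\ell/m\le C_0\kappa^2\ell$, with $C_0$ independent of $C_*$. Now fix $C_*$ large enough for Lemma 5, and define the Brownian bridge
$$B(u)=(1-u)\sqrt{m/n}\,W(n\lambda(u)/m).$$
Where $\chi(u_k)=1$, the vectors $b_k=\beta(u_k)+(1-u_k)G(u_k)^{-1}z_k$ satisfy
$$\sqrt n\{b_k-\beta(u_k)\}=G(u_k)^{-1}B(u_k)+O(\epsilon\ell). \tag{E.5}$$

*Comparison with $\hat\beta$.* The vector $\mathsf s(b,u)=\sum_ix_i(1\{Y_i\le x_i^\top b\}-u)$ is a subgradient of the objective function. Expanding to first order in $z_k$, and using (E.4) for the first equation, gives
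$$\sum_ix_i(1\{U_i\le p_{ik}\}-p_{ik})=-(1-u_k)\sqrt m\,M_k+O(\ell),$$
$$\sum_ix_i(p_{ik}-u_k)=(1-u_k)\sqrt m\,M_{k-1}+O(\ell).$$
Adding these shows that $|\mathsf s(b_k,u)|\le C\ell$ for $u\in[u_k,u_{k+1}]\cap\mathcal A$.

Let $t=C'\ell/n$ and let $e$ be a unit vector. The difference $e^\top\{\mathsf s(b+te,u)-\mathsf s(b,u)\}$ is the sum of $|x_i^\top e|$ over those $i$ for which $Y_i$ lies between $x_i^\top b$ and $x_i^\top(b+te)$. For $b$ in a small fixed neighborhood of $\beta(\mathcal A)$, its mean is at least $cnt$.

Apply the lower Chernoff bound on a grid of mesh $n^{-2}$ in $(b,e)$, shortening each interval by $Cn^{-2}$ at both ends. For large $C'$, the difference is w.h.p. at least $cnt/2$ for all such $b$ and $e$. Increasing $C'$ gives $e^\top\mathsf s(b_k+te,u)>0$ for every $e$.

By convexity, every minimizer $\hat\beta(u)$ lies within $t$ of $b_k$. Together with (E.5), (A.1) and $u_{k+1}-u_k\le m/n$, this proves (4). ∎
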